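# Batch Critics Learn Hedges Instead of Values, and Cournot Learners Become Price Takers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies what actor-critic agents learn when their critics minimize the squared Bellman loss on a batch of recent data, with finite states, interval actions and random transitions. The fitted continuation value converges to the minimum-variance hedge of the current payoff, which does not depend on the discount factor. This happens under any exploration as the critic class becomes rich. It also happens for fixed quadratic critics as exploration becomes concentrated, even when the class contains the true Q-function. Gradient actors therefore play a hedged one-period game. If payoffs are determined by the current state and actions, the agents are completely myopic. In a Cournot oligopoly with past prices as states, they converge almost surely to the competitive allocation, from any initial policies and for every discount factor in (0,1). Mean-zero cost shocks, which change no expected payoff, can move this limit to the cartel.

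**Keywords.** Multi-Agent Reinforcement Learning, Bellman Residual Minimization, Hedging, Cournot Competition.

## 1. Introduction

This paper asks which game is played by reinforcement learners whose critics minimize the squared Bellman loss.

The question comes from Possnig (2023). There, agents with finitely many states and an interval of actions repeatedly fit a parametric Q-function to a window of recent observations. The fitted parameter tracks the minimizer of a population loss at the current policy profile. In the leading application this loss is

$$\mathbb{E}\Big[\big(u+\delta\max_{a'}Q(s',a',\theta)-Q(s,a,\theta)\big)^2\Big].$$

The gap between its minimizer and the true Q-function is carried along as an unspecified bias. One might expect the bias to be small when the parametric class is flexible or correctly specified.

I compute the bias and find that it removes the whole continuation value. The loss is the sum of a Bellman error and the conditional variance of the target. The first term sees $Q(s,\cdot)$ in mean square, while the target depends on its maximum. On an interval, a maximum can be raised at almost no cost in mean square. The critic is thus free to choose its continuation values, and it chooses them to minimize the variance. They end up offsetting the surprise in today's payoff, as an insurance contract written on the next state would.

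I prove three main results.

1. For any exploration rule and any dense sequence of critic classes, the fitted continuation value converges to this hedge (Theorem 1).
2. In the multi-agent batch algorithm with concentrated exploration, quadratic critics already suffice. The gradient passed to each actor almost surely tracks the gradient of the hedged one-period payoff (Theorem 2).
3. In a Cournot market with any finite memory of prices, the hedge acts as a forward sale of the firm's output. Policies converge to the allocation at which expected price equals marginal cost, even if there is only one firm. With cost shocks and linear demand, the conduct parameter equals the regression coefficient of the shock on the price (Theorem 3).

The variance term is well known as the double-sampling problem (Baird (1995); Antos, Szepesvári, and Munos (2008); Sutton and Barto (2018), Chapter 11). Two papers are closest to the mechanism here. Jia and Zhou (2022) show, for policy evaluation in continuous time, that the squared temporal-difference loss minimizes a quadratic variation. Fujimoto et al. (2022) show that when target actions are missing from the data, a small Bellman error does not control the value error. In the present paper time is discrete, every action may be explored, and the variance term selects an explicit limit whose strategic consequences can be computed. Lee and Yang (2026) study the Bellman residual for control and show that its minimizer can induce a poor policy under misspecification. The results below need no misspecification.

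On the economic side, Calvano et al. (2021) and Possnig (2022) study how learners who condition on past prices can collude. Light and Wang (2026) and Baek, Farias, and Wu (2026) obtain non-Nash limits from correlation between sellers' prices, while Wu and Zeevi (2026) recover the Nash outcome under sufficiently strong exploration. Here exploration is independent across agents and the limit still differs from Nash. Vega-Redondo (1997) obtains the competitive outcome from imitation, whereas the agents below never observe a rival's action or payoff. The effect of forward sales on Cournot conduct is that of Allaz and Vila (1993), and the minimum-variance hedge is standard in finance (Ederington (1979)). I am not aware of earlier work connecting either to the Bellman loss.

Section 2 characterizes the critic. Section 3 derives long-run behavior and discusses greedy actors. The appendix contains the proofs.

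## 2. Hedging

There are $n\ge1$ agents, a finite state space $S$, and compact action intervals $A^i$ of positive length. At state $s$ and action profile $a$, the next state $s'$ and bounded payoffs $u^1,\dots,u^n$ are drawn from a joint law that depends only on $(s,a)$. Write

$$P_{sr}[a]=\mathbf P(s'=r\mid s,a),\qquad \bar u^i(s,a)=\mathbb E[u^i\mid s,a].$$

Payoffs may be functions of $(s,a)$, as in Possnig (2023). They may also depend on $s'$, as realized profits do when the state records the price.

**Assumption 1.**

*(1) $P_{sr}[a]$ and $\mathbb E[u^i\mathbf 1\{s'=r\}\mid s,a]$ are twice continuously differentiable in $a$.*

*(2) The successor set $S(s)=\{r:P_{sr}[a]>0\}$ does not depend on $a$, and the resulting chain is irreducible.*

This assumption is in force throughout. For $g:S\to\mathbb R$, define

$$\operatorname{osc}(g)=\max_{s\in S}\ \max_{r,r'\in S(s)}|g(r)-g(r')|.$$

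If $\operatorname{osc}(g)=0$, then $g(s')$ is determined by $s$, so adding $g$ to continuation values changes no incentives.

A critic for agent $i$ is a continuous function $Q:S\times A^i\to\mathbb R$. Let $V_Q(s)=\max_{a^i}Q(s,a^i)$. For $\delta\in(0,1)$ and an observation $Z=\langle s,a^i,u^i,s'\rangle$, the loss is

$$\ell(Z,Q)=\big(u^i+\delta V_Q(s')-Q(s,a^i)\big)^2.\tag{1}$$

As in Possnig (2023), the minimization is over both occurrences of $Q$. Methods that freeze the target, such as ordinary Q-learning, are different estimators and are not covered.

We start with a fixed distribution of data. Let $s$ have any full-support law, and let the agents draw their actions independently from any state-dependent distributions. Put $L(Q)=\mathbb E\,\ell(Z,Q)$. When $s$ has the stationary law, this is the population loss $L_\infty^*$ of Possnig (2023). Let $\|\cdot\|_2$ be the $L^2$ norm under the data law, and define

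$$TQ(s,a^i)=\mathbb E[u^i+\delta V_Q(s')\mid s,a^i],\qquad \mathcal V(h)=\mathbb E\operatorname{Var}\big(u^i+h(s')\mid s,a^i\big).$$

The *hedge* $h^*$ minimizes $\mathcal V$ over $h:S\to\mathbb R$. It is unique up to functions of zero oscillation. The *hedged payoff* is

$$w^*(s,a^i)=\mathbb E[u^i+h^*(s')\mid s,a^i].$$

Neither involves $\delta$.

**Lemma 1.**

*(1) Every critic satisfies*

$$L(Q)-\mathcal V(h^*)=\mathbb E\operatorname{Var}\big((\delta V_Q-h^*)(s')\mid s,a^i\big)+\|TQ-Q\|_2^2 .$$

*(2) Let $h:S\to\mathbb R$, and let $f,\psi$ be critics with $V_\psi\equiv1$. Put*

$$k_0=\frac{\delta\|f\|_\infty+\|h\|_\infty}{1-\delta},\qquad \bar b=2\|f\|_\infty+\frac{2\|h\|_\infty}{\delta}.$$

*There is $b:S\to[0,\bar b]$ such that $Q=f+k_0+b\psi$ satisfies $\delta V_Q=h+k_0$.*

Part (2) says that, up to a constant, any continuation value can be attached to any fitted function $f$. The cost is small whenever $\psi$ is small on the data.

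**Theorem 1.** *Let $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ be classes of critics whose union is dense in the supremum norm. Let $Q_d\in\mathcal Q_d$ satisfy $L(Q_d)\le\inf_{\mathcal Q_d}L+d^{-2}$. Then there are functions $k_d:S\to\mathbb R$ such that*

$$\operatorname{osc}(\delta V_{Q_d}-h^*)+\|Q_d-w^*-k_d\|_2+\|TQ_d-Q_d\|_2\to0 .$$

*The left side is $O(1/d)$ if $\mathcal Q_d$ consists of all critics that are polynomials of degree at most $d$ in each state, $a^i$ has a bounded density, and $w^*$ is Lipschitz in $a^i$.*

Let $Q^*$ be the true Q-function against the opponents' fixed behavior. Up to a function of the state alone, the bias $Q^*-Q_d$ converges to

$$\mathbb E[\delta V_{Q^*}(s')-h^*(s')\mid s,a^i].$$

This holds even if every $\mathcal Q_d$ contains $Q^*$. It also holds under full-support exploration, where $Q^*$ is the only critic with zero Bellman error and so is identified by the data.

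We now turn to the learning process, with one fixed critic class for each agent. Let $B^i$ be a compact interval in the interior of $A^i$, let $B=\times_iB^i$, and let $\Gamma=B^S$ be the space of policy profiles. For $\rho\in\Gamma$, let $\mu_\rho$ be the stationary distribution of $P_{sr}[\rho(s)]$. Define

$$h^i_\rho\in\arg\min_h\sum_s\mu_\rho(s)\operatorname{Var}\big(u^i+h(s')\mid s,\rho(s)\big),$$

choosing the minimizer orthogonal to all functions of zero oscillation. Its first-order condition is

$$\sum_s\mu_\rho(s)\operatorname{Cov}\big(u^i+h^i_\rho(s'),\,g(s')\mid s,\rho(s)\big)=0\quad\text{for all }g.\tag{2}$$

The *hedged gradient* is

$$H^i_s(\rho)=\frac{\partial}{\partial a^i}\,\mathbb E\big[u^i+h^i_\rho(s')\mid s,a\big]\Big|_{a=\rho(s)},\tag{3}$$

where the hedge is held fixed when differentiating. Both $\mu_\rho$ and $h^i_\rho$ solve nonsingular linear systems with twice continuously differentiable coefficients. Hence $H$ is Lipschitz on $\Gamma$.

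**Assumption 2.** *Each agent has a compact parameter set $\Theta$. The function $Q(s,a,\theta)$ and its first two derivatives in $a$ are jointly continuous. The class contains all functions $\theta_{s0}+\theta_{s1}a+\theta_{s2}a^2$ with $|\theta_{sj}|\le R$.*

Here $R$ is a constant fixed in the proof of Lemma 2. It depends only on the game, $\Gamma$ and $\delta$. Let $\mathcal G_t$ denote the history up to and including $s_t$ and $\rho_t$.

**Assumption 3.** *Given $\mathcal G_t$, the actions $a^i_t$ are independent, with means $\rho^i_t(s_t)$, variances at least $c_0\sigma_t^2$, and fourth central moments at most $C_0\sigma_t^4$. The constants $c_0,C_0$ are positive, and $\sigma_t\in(0,1]$ is a deterministic nonincreasing sequence with limit $\sigma_\infty\ge0$.*

Beta distributions on $A^i$ with mean $\rho_t^i(s_t)$ and concentration $\sigma_t^{-2}$ satisfy this assumption and have full support.

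For deterministic batch sizes $K_t<t$, let $W_t=\{t-K_t+1,\dots,t\}$. Agent $i$'s critic $Q^i_t$ is any measurable choice of a minimizer, within the class, of

$$L_t(Q)=\frac1{K_t}\sum_{k\in W_t}\ell(Z^i_k,Q).$$

The minimizer need not be unique. Write $V^i_t=V_{Q^i_t}$.

**Definition 1.** *The gradient actor updates, in every state $s$,*

$$\rho^i_{t+1}(s)=\Pi_{B^i}\Big[\rho^i_t(s)+\alpha_t\big(\partial_aQ^i_t(s,\rho^i_t(s))+M^i_{t+1}(s)\big)\Big].$$

*Here $\Pi$ is Euclidean projection, and $M_{t+1}$ is a uniformly bounded martingale difference sequence for $\{\mathcal G_t\}$.*

**Assumption 4.** *The stepsizes are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For large $t$, $\sigma_{t-K_t}\le2\sigma_t$. Moreover,*

$$\frac{K_t\alpha_{t-K_t}}{\sigma_t}\to0,\qquad\frac{K_t\sigma_t^4}{\log t}\to\infty .$$

With constant exploration, the two limits are the batch condition of Possnig (2023) and $K_t/\log t\to\infty$. An example with $\sigma_\infty=0$ is $\alpha_t=1/t$, $K_t=\lfloor t^{1/2}\rfloor$ and $\sigma_t=t^{-1/10}$.

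**Theorem 2.** *Impose Assumptions 1–4. There is a constant $C$, independent of the sequences $\alpha_t,K_t,\sigma_t$, with the following property. For any adapted $\rho_t\in\Gamma$ with $\|\rho_{t+1}-\rho_t\|=O(\alpha_t)$, almost surely, for all $i$ and $s$,*

$$\limsup_t\ \operatorname{osc}\big(\delta V^i_t-h^i_{\rho_t}\big)\le C\sigma_\infty^2,\tag{4}$$

$$\limsup_t\ \Big|Q^i_t(s,\rho^i_t(s))-\bar u^i(s,\rho_t(s))-\delta\sum_rP_{sr}[\rho_t(s)]V^i_t(r)\Big|\le C\sigma_\infty^2,\tag{5}$$

$$\limsup_t\ \big|\partial_aQ^i_t(s,\rho^i_t(s))-H^i_s(\rho_t)\big|\le C\sigma_\infty.\tag{6}$$

The data determine the level, slope and curvature of a quadratic with weights of order $1$, $\sigma_t^2$ and $\sigma_t^4$. The critic uses the curvature to place its maximum where the hedge requires. By (5), checking the Bellman equation at the policy being played would reveal nothing wrong.

Imposing concavity does not restore the value function. If the class is only required to contain affine functions with sufficiently large coefficients, (4) still holds with $\sigma_\infty$ in place of $\sigma_\infty^2$ (Remark 1 in the appendix).

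## 3. Applications

Suppose first that payoffs are functions of $(s,a)$, or more generally are independent of $s'$ given $(s,a)$. Then $h^i_\rho=0$, and $H_s(\rho)=G_s(\rho(s))$, where

$$G_s(x)=\big(\partial_{a^i}\bar u^i(s,x)\big)_{i\le n}$$

is the gradient field of the one-period game. Call a field $G$ *strongly monotone* if, for some $c>0$, it satisfies $\langle G(x)-G(y),x-y\rangle\le-c\|x-y\|^2$ on $B$.

**Corollary 1.** *Impose Assumptions 1–4 and let agents follow Definition 1. Suppose payoffs are independent of $s'$ given $(s,a)$, and each $G_s$ is strongly monotone. Let $\rho^{\mathrm{my}}(s)$ be the Nash equilibrium on $B$ of the one-period game in state $s$. Then, almost surely,*

$$\limsup_t\|\rho_t-\rho^{\mathrm{my}}\|\le C\sigma_\infty .$$

The profile $\rho^{\mathrm{my}}$ depends on neither the transition probabilities nor the discount factor.

Next consider a repeated game with a public signal $y$, drawn from $f(y\mid a)$. Payoffs are $r^i(a^i,y)$, and the state lists the most recent signals. At a state-independent profile $\rho\equiv x$, the function $-r^i(x^i,y)$ removes all variance and is therefore the hedge. Formula (3) becomes

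$$H^i_s(\rho)=\sum_yf(y\mid x)\,\partial_{a^i}r^i(x^i,y).$$

The agent's influence on the signal has disappeared. Setting this expression to zero gives the first-order condition for performative stability (Perdomo et al. (2020); Narang et al. (2023)). When the signal is a price, it is the condition for price taking. We now show that this outcome attracts all initial policies, including state-dependent ones.

In the Cournot market, firm $i$ chooses output in $A^i=[0,\bar a^i]$. Its cost function $\kappa^i$ has a continuous, positive second derivative. The price $p$ takes finitely many values, at least two. Given total output $X$, it has law

$$f_X=\lambda(X)f_1+(1-\lambda(X))f_0.$$

Here $f_0$ and $f_1$ have full support, $f_1/f_0$ is strictly increasing in $p$, and $\lambda$ is a nonincreasing, twice continuously differentiable function with values in $[0,1]$. This includes every smooth two-price model with full support and downward-sloping demand. Let $\bar p(X)$ be the expected price.

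The state lists the last $J\ge1$ prices. Realized profit is

$$u^i=a^i(p-\varepsilon^i)-\kappa^i(a^i),\qquad \mathbb E[\varepsilon^i\mid s,a,p]=\beta\,(p-\bar p(X)),$$

where $\varepsilon^i$ is a bounded cost shock. The standard model has $\varepsilon^i=0$ and hence $\beta=0$. Since the shock has mean zero given $(s,a)$, true Q-functions and equilibria in policies do not depend on $\beta$. Assumption 1 holds. Define total surplus by

$$\mathcal W(x)=\int_0^{\sum_ix^i}\bar p(X)\,dX-\sum_i\kappa^i(x^i).$$

**Theorem 3.** *In the Cournot market, impose Assumptions 2–4 and let firms follow Definition 1. Consider either of the following cases.*

*(1) $\beta=0$, and $x^*$ maximizes $\mathcal W$ on $B$.*

*(2) $\bar p$ is affine, $\beta\ge0$, and $x^*$ maximizes $\mathcal W(x)+\frac\beta2\,\bar p'\sum_i(x^i)^2$ on $B$.*

*Then for every $n$, $J$ and $\delta\in(0,1)$, and from any initial policies, almost surely,*

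$$\limsup_t\ \max_s\|\rho_t(s)-x^*\|\le C\sigma_\infty .$$

*In particular, $\rho_t(s)\to x^*$ in every state when $\sigma_\infty=0$.*

If $x^*$ is interior, with total output $X^*$, then

$$\bar p(X^*)+\beta\,x^{*i}\,\bar p'(X^*)=(\kappa^i)'(x^{*i}).$$

Thus $\beta$ is the conduct parameter. The value $\beta=0$ gives perfect competition and $\beta=1$ gives Cournot. With symmetric firms, $\beta=n$ gives joint profit maximization. Limit policies are the same in all states, so the cartel is sustained without punishments.

For an example, take two firms and prices in $\{0,1\}$. Let $A^i=[0,\tfrac12]$, $B^i=[0.1,0.4]$, $\bar p(X)=0.9-0.8X$, $\kappa^i(a)=a^2/2$ and $\sigma_\infty=0$. The limits are as follows.

| $\beta$ | Output per firm | Outcome |
|---|---|---|
| 0 | 9/26 | competitive |
| 1 | 9/34 | Cournot |
| 2 | 9/42 | cartel |

Expected profits are quadratic and transition probabilities are affine. The true Q-function is therefore quadratic in own output against any opponent policy, and a quadratic class with large enough coefficients is correctly specified. With $\delta=0$, the same algorithm converges to Cournot in all three rows (Remark 1). In the standard model, then, giving the firms any positive discount factor causes them to give up their market power.

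The other actor considered in Possnig (2023) uses greedy actions $\hat a^i_t(s)\in\arg\max_aQ^i_t(s,a)$. With the true Q-function, an equilibrium policy is greedy for its own critic. With the fitted critic, there may be no such policy. Let $V^i_\rho$ be agent $i$'s true discounted value when everyone follows $\rho$.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $\sigma_\infty=0$. Suppose no $\rho\in\Gamma$ satisfies both $H(\rho)=0$ and $\operatorname{osc}(\delta V^i_\rho-h^i_\rho)=0$ for all $i$. Then there is $c>0$ such that, almost surely,*

$$\liminf_t\|\hat a_t-\rho_t\|\ge c .$$

*This applies to every Cournot market above with $\beta=0$.*

## 4. Conclusion

This paper determines the limit of critics that minimize the squared Bellman loss with interval actions. They hedge the current payoff against the next state, and the discount factor drops out. Long-run play then depends on the covariance between payoffs and next states, which has no role in the underlying game. In a Cournot market, this covariance decides between competition and collusion.

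Two questions remain open. Corollary 2 shows that greedy actions stay away from current policies, but it does not describe the long-run policies of a greedy actor. Also, the global convergence in Theorem 3 uses the mixture form of the price law, and I do not know how far that form can be relaxed.

## References

Allaz, Blaise and Jean-Luc Vila (1993). "Cournot competition, forward markets and efficiency". In: *Journal of Economic Theory* 59.1, pp. 1–16.

Antos, András, Csaba Szepesvári, and Rémi Munos (2008). "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path". In: *Machine Learning* 71.1, pp. 89–129.

Baek, Jackie, Vivek F. Farias, and Farrell Wu (2026). "Misspecified estimate-then-optimize leads to supra-competitive prices". arXiv:2605.16064.

Baird, Leemon (1995). "Residual algorithms: Reinforcement learning with function approximation". In: *International Conference on Machine Learning*, pp. 30–37.

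Borkar, Vivek S. (2009). *Stochastic approximation: a dynamical systems viewpoint*. Springer.

Calvano, Emilio et al. (2021). "Algorithmic collusion with imperfect monitoring". In: *International Journal of Industrial Organization* 79.

Cheney, E. Ward (1966). *Introduction to approximation theory*. McGraw-Hill.

Ederington, Louis H. (1979). "The hedging performance of the new futures markets". In: *Journal of Finance* 34.1, pp. 157–170.

Fujimoto, Scott et al. (2022). "Why should I trust you, Bellman? The Bellman error is a poor replacement for value error". arXiv:2201.12417.

Jia, Yanwei and Xun Yu Zhou (2022). "Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach". In: *Journal of Machine Learning Research* 23.

Lee, Donghwan and Hyukjun Yang (2026). "Bellman residual minimization for control: Geometry, stationarity, and convergence". arXiv:2601.18840.

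Light, Bar and Wenyu Wang (2026). "Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure". arXiv:2602.12888.

Narang, Adhyyan et al. (2023). "Multiplayer performative prediction: Learning in decision-dependent games". In: *Journal of Machine Learning Research* 24.

Perdomo, Juan C. et al. (2020). "Performative prediction". In: *International Conference on Machine Learning*.

Possnig, Clemens (2022). "Reinforcement learning and collusion". Working paper.

Possnig, Clemens (2023). "Consistency of multi-agent batch reinforcement learning". Working paper.

Sutton, Richard S. and Andrew G. Barto (2018). *Reinforcement learning: An introduction*. MIT Press.

Vega-Redondo, Fernando (1997). "The evolution of Walrasian behavior". In: *Econometrica* 65.2, pp. 375–384.

Wu, Yuhang and Assaf Zeevi (2026). "Oblivious learning and collusive pricing". arXiv:2606.05363.

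## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. They may depend on the game, $\Gamma$, $\delta$, the critic classes of Assumption 2, and $c_0,C_0$. In A.2 they may also depend on the fixed data law. They never depend on $d$, $\rho$ or the sequences $\alpha_t,K_t,\sigma_t$.

By Assumption 1 and compactness, the positive transition probabilities are bounded away from zero. Hence, for all $s$, $a$ and $g$,

$$\operatorname{Var}(g(s')\mid s,a)\ge c\max_{r,r'\in S(s)}|g(r)-g(r')|^2.\tag{7}$$

The same bound holds when conditioning only on $(s,a^i)$.

### A.1. Proof of Lemma 1

Conditioning on $(s,a^i)$ gives

$$L(Q)=\mathcal V(\delta V_Q)+\|TQ-Q\|_2^2.$$

Expanding the quadratic $\mathcal V$ around its minimizer $h^*$ proves part (1).

For part (2), put $v(s)=\|f\|_\infty+(h(s)+\|h\|_\infty)/\delta$. For fixed $s$, the map

$$b\mapsto\max_{a^i}\{f(s,a^i)+b\psi(s,a^i)\}$$

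is continuous. It is at most $v(s)$ at $b=0$, and at least $\bar b-\|f\|_\infty\ge v(s)$ at $b=\bar b$. Choose $b(s)$ where it equals $v(s)$. Then $\delta V_Q=\delta v+\delta k_0=h+k_0$. ■

### A.2. Proof of Theorem 1

Apply Lemma 1(2) with $h=h^*$. The resulting critic has $TQ=w^*+k_0$, so Lemma 1(1) gives

$$L(Q)-\mathcal V(h^*)=\|w^*-f-b\psi\|_2^2\le\big(\|w^*-f\|_2+\bar b\,\|\psi\|_2\big)^2.\tag{8}$$

First choose a continuous $f$ close to $w^*$ in $L^2$. This fixes $\bar b$. Then let $\psi$ be a narrow tent of height one, centered at a point that is not an atom of the law of $a^i$. The right side of (8) can thus be made arbitrarily small.

Since $L$ is continuous in the supremum norm, density gives

$$E_d:=L(Q_d)-\mathcal V(h^*)\to0.$$

Let $g_d=\delta V_{Q_d}-h^*$ and $k_d(s)=\min_{r\in S(s)}g_d(r)$. By Lemma 1(1) and (7),

$$\operatorname{osc}(g_d)+\|TQ_d-Q_d\|_2\le C\sqrt{E_d}.$$

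Also $|TQ_d-w^*-k_d|\le\operatorname{osc}(g_d)$. The expression in the theorem is therefore at most $C\sqrt{E_d}$.

For the polynomial rate, rescale $A^i$ to $[-1,1]$. Jackson's theorem states that a function with Lipschitz constant $\Lambda$ on this interval is uniformly within $C\Lambda/d$ of a polynomial of degree at most $d$ (Cheney (1966)). Apply it to $w^*$ in each state to obtain $f$. Then $\bar b$ is bounded in $d$.

For $\psi$, take the normalized Fejér kernel

$$\psi(\cos\vartheta)=\left(\frac{\sin((d+1)\vartheta/2)}{(d+1)\sin(\vartheta/2)}\right)^2.$$

This is a polynomial of degree $d$, with $\psi(1)=1$ and

$$0\le\psi(x)\le\min\Big\{1,\frac{2}{(d+1)^2(1-x)}\Big\}.$$

Thus $\int_{-1}^1\psi^2\le4/(d+1)^2$. The bounded density and (8) give $E_d=O(d^{-2})$. ■

### A.3. Proof of Theorem 2

We first treat approximate minimizers of an expected loss, and then compare the batch loss with such a loss. Fix an agent $i$ and write $u=u^i$.

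**Lemma 2.** *Impose Assumptions 1 and 2. There are $\bar\sigma>0$ and $C$ with the following property. Let $\rho\in\Gamma$, $0<\sigma\le\bar\sigma$ and $\sigma^2\le\eta\le\sigma$. Let $(s,a,u,s')$ be random, and let $\mathcal H$ be a sigma algebra such that:*

*(a) $s$ is $\mathcal H$-measurable, and $|\mathbf P(s=r)-\mu_\rho(r)|\le\eta$ for all $r$;*

*(b) given $\mathcal H$, the $a^j$ are independent, with means within $\eta$ of $\rho^j(s)$, variances at least $c_0\sigma^2$, and fourth central moments at most $16C_0\sigma^4$;*

*(c) given $\mathcal H$ and $a$, the pair $(u,s')$ has the law specified by the game at $(s,a)$.*

*Suppose $Q$ belongs to the class and its expected loss is within $\eta^2$ of the minimum over the class. Then, in every state $r$,*

$$\operatorname{osc}(\delta V_Q-h^i_\rho)\le C\eta,$$

$$\big|Q(r,\rho^i(r))-\mathbb E[u+\delta V_Q(s')\mid r,\rho(r)]\big|\le C\eta,$$

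$$|\partial_aQ(r,\rho^i(r))-H^i_r(\rho)|\le C\eta/\sigma .$$

*Proof.* Take $\bar\sigma=\frac12\min_{\rho,r}\mu_\rho(r)>0$, so that each state has probability at least $\bar\sigma$. Write

$$h=h^i_\rho,\qquad w(s,a)=\mathbb E[u+h(s')\mid s,a],\qquad w_j(s)=\partial_{a^j}w(s,\rho(s)).$$

Let $z=a-\rho(s)$ and $\tilde z=a-\mathbb E[a\mid\mathcal H]$. By (b), $\|z-\tilde z\|\le C\eta$ and $\mathbb E\|z\|^4\le C\sigma^4$.

*Step 1: a comparison critic.* Apply Lemma 1(2) to $h$ and

$$f(s,a^i)=w(s,\rho(s))+w_i(s)(a^i-\rho^i(s)),\qquad \psi(s,a^i)=\frac{(a^i-\rho^i(s))^2}{\max_{x\in A^i}(x-\rho^i(s))^2}.$$

This gives a quadratic critic $Q^\circ=f+k_0+b\psi$ with $\delta V_{Q^\circ}=h+k_0$. Its coefficients are bounded uniformly over $\rho$ and $i$. Let $R$ in Assumption 2 be such a bound, so that $Q^\circ$ belongs to the class.

By Taylor's theorem, the residual of $Q^\circ$ is

$$Y:=u+h(s')-f-b\psi=\xi+\zeta+\nu,$$

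where

$$\xi=u+h(s')-w(s,a),\qquad\zeta=\sum_{j\ne i}w_j(s)\tilde z^j,\qquad|\nu|\le C(\eta+\|z\|^2).$$

In particular, $\|\nu\|_2\le C\eta$.

*Step 2: the difference of residuals controls the errors.* Put

$$g=\delta V_Q-h,\qquad \gamma=\operatorname{osc}(g),\qquad \underline g(s)=\min_{r\in S(s)}g(r).$$

The residual of $Q$ is $Y+D$, where

$$D=\tilde g-e(s,a^i),\qquad\tilde g=g(s')-\underline g(s)\in[0,\gamma],\qquad e=Q-f-b\psi-\underline g .$$

By (7),

$$\|D\|_2^2\ge\mathbb E\operatorname{Var}(g(s')\mid\mathcal H,a)\ge c\gamma^2.$$

Hence $\gamma\le C\|D\|_2$ and $\|e\|_2\le\|D\|_2+\gamma\le C\|D\|_2$.

The value and slope of $e$ at the policy are

$$e_0(s)=Q(s,\rho^i(s))-w(s,\rho(s))-\underline g(s),\qquad e_1(s)=\partial_aQ(s,\rho^i(s))-H^i_s(\rho).$$

The first two derivatives of $e$ are uniformly bounded, so $\|e-e_0-e_1\tilde z^i\|_2\le C\eta$. Since $\mathbb E[\tilde z^i\mid\mathcal H]=0$,

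$$\|e_0+e_1\tilde z^i\|_2^2\ge\mathbb E[e_0^2+c_0\sigma^2e_1^2].$$

Together these estimates give

$$\gamma+\max_r|e_0(r)|+\sigma\max_r|e_1(r)|\le C(\|D\|_2+\eta).\tag{9}$$

*Step 3: the difference is small.* Near-optimality gives $\|Y+D\|_2^2\le\|Y\|_2^2+\eta^2$, and therefore

$$\|D\|_2^2\le\eta^2+2\big|\mathbb E[(\xi+\zeta+\nu)D]\big|.\tag{10}$$

We bound the three products in turn.

Since $\mathbb E[\xi\mid\mathcal H,a]=0$, we have $\mathbb E[\xi D]=\mathbb E\,\chi(s,a)$, where

$$\chi(s,a)=\mathbb E[\xi\tilde g\mid s,a]=\operatorname{Cov}(u+h(s'),g(s')\mid s,a).$$

By Assumption 1, $\chi$ and its first two derivatives in $a$ are bounded by $C\gamma$. Expand $\chi$ around $\rho(s)$, and use $\|\mathbb E[z\mid\mathcal H]\|\le C\eta$ and (a). This yields

$$\Big|\mathbb E\chi(s,a)-\sum_r\mu_\rho(r)\chi(r,\rho(r))\Big|\le C\gamma(\eta+\sigma^2).$$

The sum vanishes by (2). Hence $|\mathbb E[\xi D]|\le C\gamma\eta$.

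Next, $\mathbb E[\zeta e]=0$, because given $\mathcal H$ the variable $\zeta$ is centered and independent of $a^i$. The conditional mean of $\tilde g$ is $C\gamma$-Lipschitz in $a$, and its value at $a=\rho(s)$ is $\mathcal H$-measurable. Subtracting that value gives

$$|\mathbb E[\zeta D]|=|\mathbb E[\zeta\tilde g]|\le C\gamma\,\mathbb E\big[|\zeta|\,\|z\|\big]\le C\gamma\sigma^2\le C\gamma\eta.$$

Finally, $|\mathbb E[\nu D]|\le C\eta\|D\|_2$ by the Cauchy–Schwarz inequality.

As $\gamma\le C\|D\|_2$, inequality (10) becomes $\|D\|_2^2\le\eta^2+C\eta\|D\|_2$. Thus $\|D\|_2\le C\eta$, and (9) proves the first and third claims. The quantity in the second claim is at most $|e_0(r)|+\gamma$. $\square$

**Lemma 3.** *Impose Assumptions 1 and 2. Let $\tau_t=(\log t/K_t)^{1/2}$ and*

$$\bar L_t(Q)=\frac1{K_t}\sum_{k\in W_t}\mathbb E[\ell(Z^i_k,Q)\mid\mathcal G_k].$$

*Almost surely, for all large $t$,*

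$$\sup_Q|L_t(Q)-\bar L_t(Q)|\le C\tau_t,$$

*where the supremum is over the class, and for every state $r$,*

$$\Big|\frac1{K_t}\sum_{k\in W_t}\big(\mathbf 1\{s_{k+1}=r\}-\mathbf P(s_{k+1}=r\mid\mathcal G_k)\big)\Big|\le C\tau_t .$$

*Proof.* The loss is a finite sum of terms

$$\mathbf 1\{s=r,s'=r'\}\,u^m\varphi(a^i),\qquad m\in\{0,1,2\},$$

where $u^m$ is the $m$th power of $u$, and $\varphi,\varphi'$ are bounded uniformly over the class. With $x_0=\min A^i$,

$$\varphi(a^i)=\varphi(x_0)+\int_{A^i}\varphi'(x)\mathbf 1\{a^i\ge x\}\,dx.$$

Fix $r,r',m$. Let $U_t(x)$ be the batch average of

$$\mathbf 1\{s_k=r,\ s_{k+1}=r',\ a^i_k\ge x\}\,u_k^m$$

minus the batch average of its conditional means given $\mathcal G_k$. Let $\pi$ put mass one half on $x_0$ and spread the rest uniformly over $A^i$. Both quantities in the lemma are bounded by a constant times the sum, over $r,r',m$, of $\int|U_t|\,d\pi$.

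For each $x$, $U_t(x)$ is an average of uniformly bounded martingale differences. The Azuma–Hoeffding inequality therefore gives $\mathbb E\exp(cK_tU_t(x)^2)\le2$ for a small $c>0$. By Jensen's inequality,

$$\mathbb E\exp\Big(cK_t\Big(\int|U_t|\,d\pi\Big)^2\Big)\le2 .$$

So $\mathbf P(\int|U_t|\,d\pi>C\tau_t)\le2t^{-cC^2}$. This is summable for large $C$, and the Borel–Cantelli lemma applies. $\square$

We can now prove the theorem. Put $\Delta_t=\max_{k\in W_t}\|\rho_k-\rho_t\|$. By Assumption 4,

$$\Delta_t=o(\sigma_t),\qquad \sqrt{\tau_t}=o(\sigma_t).$$

Let $\hat\mu_t$ be the empirical distribution of $s_k$ over $k\in W_t$. Shifting the window by one period changes each frequency by at most $1/K_t$. Lemma 3 and a Taylor expansion of the transition probabilities then give, for large $t$,

$$\Big|\hat\mu_t(r)-\sum_s\hat\mu_t(s)P_{sr}[\rho_t(s)]\Big|\le C(\tau_t+\Delta_t+\sigma_t^2).$$

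Let $P_\rho$ be the transition matrix under $\rho$. By irreducibility, the map $x\mapsto x(I-P_\rho)$ is injective on row vectors summing to zero. By compactness, its inverse is bounded uniformly over $\Gamma$. Hence

$$\|\hat\mu_t-\mu_{\rho_t}\|\le C(\tau_t+\Delta_t+\sigma_t^2).$$

Fix the realized history and consider an auxiliary experiment. Draw $k$ uniformly from $W_t$ and set $s=s_k$. Draw $a$ from the conditional law of $a_k$ given $\mathcal G_k$, and then draw $(u,s')$ from the game. Let $\mathcal H$ be generated by $k$. The expected loss in this experiment is $\bar L_t$, and by Lemma 3, $Q^i_t$ minimizes it up to $2C\tau_t$.

For a sufficiently large constant $C_1\ge1$, put

$$\eta_t=C_1\big(\sigma_t^2+\Delta_t+\sqrt{\tau_t}\big).$$

For large $t$, conditions (a)–(c) and near-optimality in Lemma 2 hold with $\rho=\rho_t$, $\sigma=\sigma_t$ and $\eta=\eta_t$. Moreover, $\eta_t/\sigma_t\to C_1\sigma_\infty$.

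If $\sigma_\infty<\min\{\bar\sigma,1/C_1\}$, Lemma 2 applies for all large $t$ and gives (4)–(6). Otherwise (4)–(6) hold after enlarging $C$, since their left sides are uniformly bounded. ■

**Remark 1.** Two variants were used in the text.

Suppose the class is only required to contain affine functions with sufficiently large coefficients. In Step 1, use

$$\psi(s,a^i)=\frac{a^i-\rho^i(s)}{\max A^i-\rho^i(s)}.$$

Then $Q^\circ$ is affine and $\|\nu\|_2\le C\sigma$. Step 3 gives $\gamma\le C\|D\|_2\le C\sigma$, which yields (4) with bound $C\sigma_\infty$.

If instead $\delta=0$, take $h=g=0$ and $Q^\circ=f$. Then $\mathbb E[\xi D]=\mathbb E[\zeta D]=0$, and the proof gives (6) with the one-period gradient in place of $H$. The argument in A.4 then gives the conclusion of Corollary 1 without its independence hypothesis.

### A.4. Proof of Corollary 1

Let $\Phi_\alpha(\rho)=\Pi_\Gamma[\rho+\alpha H(\rho)]$. The next lemma uses the usual blockwise comparison from stochastic approximation (see Borkar (2009), Chapter 2).

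**Lemma 4.** *Impose Assumptions 1–4. Suppose there are $\rho^*\in\Gamma$, a norm $N$ and $c>0$ such that*

$$N(\Phi_\alpha(\rho)-\rho^*)\le(1-c\alpha)N(\rho-\rho^*)$$

*for all $\rho\in\Gamma$ and all sufficiently small $\alpha>0$. Then under Definition 1, $\limsup_t\|\rho_t-\rho^*\|\le C\sigma_\infty$ almost surely.*

*Proof.* Write the update as

$$\rho_{t+1}=\Pi_\Gamma\big[\rho_t+\alpha_t(H(\rho_t)+\epsilon_t+M_{t+1})\big].$$

The errors $\epsilon_t$ are bounded, so Theorem 2 applies and gives $\limsup_t\|\epsilon_t\|\le C\sigma_\infty$.

Partition the large times into deterministic blocks $[t_j,t_{j+1})$, each with total stepsize between 1 and 2. On block $j$, start from $y_{t_j}=\rho_{t_j}$ and set $y_{t+1}=\Phi_{\alpha_t}(y_t)$. Let $d_t=\rho_t-y_t$. Projection is nonexpansive and $H$ is Lipschitz, so

$$\|d_{t+1}\|^2\le(1+C\alpha_t)\|d_t\|^2+\alpha_t\|\epsilon_t\|^2+2\alpha_t\langle d_t,M_{t+1}\rangle+C\alpha_t^2 .$$

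The vector $d_t$ is bounded and $\mathcal G_t$-measurable. Thus $\sum_t\alpha_t\langle d_t,M_{t+1}\rangle$, taken across all blocks, is an $L^2$-bounded martingale and converges almost surely. Its partial sums within block $j$ tend to zero uniformly as $j\to\infty$, as do those of $\sum_t\alpha_t^2$.

Summing the displayed inequality and applying the discrete Gronwall inequality gives $\|d_t\|\le C\sigma_\infty+o(1)$ throughout block $j$, including its right endpoint. Consequently,

$$N(\rho_{t_{j+1}}-\rho^*)\le e^{-c}N(\rho_{t_j}-\rho^*)+C\sigma_\infty+o(1).$$

This proves the bound along the times $t_j$. It extends to all times because $N(y_t-\rho^*)$ is nonincreasing within a block. $\square$

If $G$ is Lipschitz and strongly monotone, expanding the square shows that, for some $c>0$ and all small $\alpha$,

$$\|x-y+\alpha(G(x)-G(y))\|\le(1-c\alpha)\|x-y\|.\tag{11}$$

The map $x\mapsto\Pi_B[x+\alpha G(x)]$ therefore has a unique fixed point $x^*$. It is characterized by $\langle G(x^*),x-x^*\rangle\le0$ for all $x\in B$, so it does not depend on $\alpha$.

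For $G=G_s$, strong monotonicity makes each payoff concave in own action, so this fixed point is $\rho^{\mathrm{my}}(s)$. Since $H_s(\rho)=G_s(\rho(s))$, Lemma 4 applies with $N(d)=\max_s\|d(s)\|$. ■

### A.5. Proof of Theorem 3

*Step 1: the hedged gradient.* Group together the states that differ only in their oldest price. For $J=1$ there is a single group. States in a group have the same successor set, which we identify with the set of new prices. Different groups have disjoint successor sets, so (2) holds separately for each group.

Fix $\rho$ and a group. Let $m_r$ be $\mu_\rho(r)$ normalized to sum to one over the group. Put $X_r=\sum_j\rho^j(r)$, and let $\operatorname{Cov}_r$ denote covariance under $f_{X_r}$. The conditional mean of $u^i$ given $(s,a,p)$ is $(1-\beta)a^ip$ plus a function of $a$. Writing $h$ for the restriction of $h^i_\rho$ to the successor set, condition (2) reads

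$$\sum_rm_r\operatorname{Cov}_r(h,g)=-(1-\beta)\sum_rm_r\rho^i(r)\operatorname{Cov}_r(p,g).\tag{12}$$

Let $q=f_1-f_0$, $\bar\lambda=\sum_rm_r\lambda(X_r)$ and $\bar f=f_0+\bar\lambda q$. We test (12) with $\phi=q/\bar f$. In terms of the likelihood ratio $l=f_1/f_0$,

$$\phi=\frac{l-1}{1+\bar\lambda(l-1)}.$$

This is strictly increasing in $l$, and hence in $p$. So $\operatorname{Cov}_r(p,\phi)>0$ for every $r$.

Write $f_{X_r}=\bar f+t_rq$, where $\sum_rm_rt_r=0$. Let a dot denote the inner product over prices. Since $\bar f\cdot\phi=0$, every function $v$ of the price satisfies

$$\begin{aligned}\sum_rm_r\operatorname{Cov}_r(v,\phi)&=q\cdot v-\sum_rm_r(\bar f\cdot v+t_r\,q\cdot v)\,t_r\,(q\cdot\phi)\\&=\Big(1-(q\cdot\phi)\sum_rm_rt_r^2\Big)\,q\cdot v .\end{aligned}$$

For $v=p$ the left side is positive, so the factor in parentheses is nonzero. Using this identity for $v=h$ and $v=p$ in (12) gives

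$$q\cdot h=-(1-\beta)\,\bar\rho^{\,i}\;q\cdot p,\qquad \bar\rho=\frac{\sum_rm_r\operatorname{Cov}_r(p,\phi)\,\rho(r)}{\sum_rm_r\operatorname{Cov}_r(p,\phi)}.$$

Thus $\bar\rho$ is a convex combination of the output profiles in the group, with the same weights for all firms. Write $\bar\rho_s$ for its value in the group containing $s$.

We have $\frac{d}{dX}(f_X\cdot h)=\lambda'(X)\,q\cdot h$ and $\bar p'(X)=\lambda'(X)\,q\cdot p$. Therefore

$$H^i_s(\rho)=\bar p(X_s)-(\kappa^i)'(\rho^i(s))+\bar p'(X_s)\big(\rho^i(s)-(1-\beta)\bar\rho^{\,i}_s\big).\tag{13}$$

This is the marginal profit of a firm that has sold $(1-\beta)\bar\rho_s^{\,i}$ units forward.

*Step 2: case (1).* The field $G=\nabla\mathcal W$ is Lipschitz and strongly monotone, and $x^*=\Pi_B[x^*+\alpha G(x^*)]$. With $\omega_s=-\bar p'(X_s)\in[0,C]$, formula (13) becomes

$$H_s(\rho)=G(\rho(s))+\omega_s(\bar\rho_s-\rho(s)).$$

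Let $d(s)=\rho(s)-x^*$ and $N_1(d)=\max_s\|d(s)\|$. By convexity, $\|\bar\rho_s-x^*\|\le N_1(d)$. For small $\alpha$, nonexpansiveness and (11), applied with stepsize $\alpha/(1-\alpha\omega_s)$, give

$$\begin{aligned}\|\Phi_\alpha(\rho)(s)-x^*\|&\le\big\|(1-\alpha\omega_s)d(s)+\alpha\big(G(\rho(s))-G(x^*)\big)\big\|+\alpha\omega_sN_1(d)\\&\le(1-\alpha\omega_s-c\alpha)\|d(s)\|+\alpha\omega_sN_1(d)\\&\le(1-c\alpha)N_1(d).\end{aligned}$$

Lemma 4 proves case (1).

*Step 3: case (2).* Now $\bar p'\le0$ is constant. For every $\beta\ge0$, the field

$$G^\beta(x)=\nabla\mathcal W(x)+\beta\bar p'x$$

is Lipschitz and strongly monotone. For the given $\beta$, we have $x^*=\Pi_B[x^*+\alpha G^\beta(x^*)]$. Formula (13) can be written in two ways:

$$H_s(\rho)=G^1(\rho(s))-(1-\beta)\bar p'\bar\rho_s=G^\beta(\rho(s))+(1-\beta)\bar p'\,(\rho(s)-\bar\rho_s).$$

Let $N_2(d)$ be the largest value of $\|d(s)-d(r)\|$ over pairs in the same group, and put $d^+(s)=\Phi_\alpha(\rho)(s)-x^*$.

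In the first expression, the last term is common to all states in a group. Hence (11) gives

$$N_2(d^+)\le(1-c\alpha)N_2(d).$$

In the second expression, $\|\rho(s)-\bar\rho_s\|\le N_2(d)$. Decreasing $c$ if necessary, (11) gives

$$N_1(d^+)\le(1-c\alpha)N_1(d)+C\alpha N_2(d).$$

With these values of $c$ and $C$, the norm $N=N_1+(2C/c)N_2$ satisfies $N(d^+)\le(1-c\alpha/2)N(d)$. Lemma 4 proves case (2). ■

### A.6. Proof of Corollary 2

The function

$$\Psi(\rho)=\|H(\rho)\|+\sum_i\operatorname{osc}(\delta V^i_\rho-h^i_\rho)$$

is continuous and positive on $\Gamma$, so it has a positive minimum. Let $D_t=\|\hat a_t-\rho_t\|$, and let $D_0>0$ be the smallest distance between any $B^i$ and the endpoints of $A^i$.

Consider a time with $D_t<D_0$. All greedy actions are then interior, so the critics have zero slope there. Bounded second derivatives and (6) give

$$\|H(\rho_t)\|\le CD_t+o(1).$$

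Also $|V^i_t(s)-Q^i_t(s,\rho^i_t(s))|\le CD_t$. By (5), $V^i_t$ solves the policy evaluation equation for $\rho_t$ up to an error $CD_t+o(1)$. The policy evaluation operator is a $\delta$-contraction, so

$$\|V^i_t-V^i_{\rho_t}\|_\infty\le CD_t+o(1).$$

Together with (4), these bounds give $\Psi(\rho_t)\le CD_t+o(1)$. Hence

$$\liminf_tD_t\ge\min\Big\{D_0,\ \frac{\min_\Gamma\Psi}{C}\Big\}>0.$$

Finally, take a Cournot market with $\beta=0$. A zero of $H$ is a fixed point of $\Phi_\alpha$, so by Step 2 of A.5 it must be $\rho\equiv x^*$. At that profile $V^i_\rho$ is constant. The hedge is $-x^{*i}p$, up to a function of zero oscillation, where $p$ is the newest price. Since $x^{*i}>0$ and there are at least two prices, $\operatorname{osc}(\delta V^i_\rho-h^i_\rho)>0$. The hypothesis of the corollary therefore holds. ■
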